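\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\order}{\mathcal{O}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\newenvironment{reminder}[1]{\par\medskip\noindent\textbf{Reminder of Theorem #1.}\itshape}{\par\medskip}

\title{Bribery for Coalitions under General Scoring Rules:\\ Dichotomies and Fixed Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how hard it is to bribe voters so that a coalition of parties reaches a target share of parliament (CB), possibly with a second target for one party inside the coalition (CBP). Barr, Aumann and Kraus classified these problems for Plurality and Borda under $1$-bribery, $\$$-bribery, swap-bribery and coalition-shift-bribery, both without an electoral threshold and with a threshold given in the input.

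We extend their classification to every pure scoring rule with efficiently computable, polynomially bounded scores. The complexity is determined by the \emph{width} of the rule: the number of positions outside its longest run of equal scores. We also show that all twelve of their hard problems with a threshold become polynomial when the threshold is a fixed fraction $t>0$. Our exact algorithm takes time $L^{O(1/t)}$ on inputs of size $L$. For $1$-bribery, $\$$-bribery and coalition-shift-bribery it applies to all the rules above; for swap-bribery it applies to those of bounded width and to Borda. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor already for Plurality with swap- or coalition-shift-bribery.
\end{abstract}

\section{Introduction}
Bribery is a standard model of costly influence on an election \cite{FHH,EFS}. In a parliamentary election, such influence is naturally aimed at a bloc of parties that could govern together. Barr, Aumann and Kraus \cite{BAK} captured this aim in two problems. In the \emph{Coalition-Bribery Problem} (CB), a given set of parties must reach a target share of the seats. In the \emph{Coalition-Bribery-with-Preferred-party Problem} (CBP), one of these parties must also hold a target share of the coalition's seats. Their main result is a complexity classification for Plurality and Borda, in which twelve of the fourteen hard cases involve an electoral threshold.

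This result raises two questions. First, which property of a scoring rule makes coalition bribery hard? Second, does the hardness persist for thresholds such as $5\%$? The known reductions use thresholds that tend to zero as the election grows. We answer the first question with dichotomy theorems and the second with an algorithm.

\step{Types of Bribery.}
We treat the four types studied in \cite{BAK}: $1$-bribery, $\$$-bribery, swap-bribery and coalition-shift-bribery. They are defined in Section~\ref{sec:model}.

\step{Voting Rules and Seat Allocation.}
Seats are proportional to scores, among the parties that reach a fraction $t$ of all points. This fraction may be zero, a positive constant, or part of the input. The \emph{width} of a scoring vector is the number of its entries outside a longest run of equal entries. The width $w$ of a rule is the supremum over its vectors. So Plurality and Veto have width $1$, $k$-Approval has width $k$, and Borda has infinite width. A rule is \emph{regular} if the width of its vectors never decreases as the number of parties grows. All pure scoring rules are regular.

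\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
Threshold & Width & $1$ and $\$$ & Swap & Coalition-Shift\\
\hline
$t=0$ & $w<\infty$ & P (T\ref{thm:zero}) & P (T\ref{thm:zero}) & P (T\ref{thm:zero})\\
 & $w=\infty$ & P (T\ref{thm:zero}) & W[1]-hard (T\ref{thm:zerohard}) & P (T\ref{thm:zero})\\
\hline
fixed $t>0$ & $w<\infty$ & P (T\ref{thm:fixed}) & P (T\ref{thm:fixed}) & P (T\ref{thm:fixed})\\
 & $w=\infty$ & P (T\ref{thm:fixed}) & P for Borda (C\ref{cor:twelve}) & P (T\ref{thm:fixed})\\
\hline
$t$ in the input & $w=1$ & P (T\ref{thm:one}) & NP-hard (T\ref{thm:shift}) & NP-hard (T\ref{thm:shift})\\
 & $w\ge2$ & NP-hard (T\ref{thm:two}) & NP-hard (T\ref{thm:shift}) & NP-hard (T\ref{thm:shift})\\
\hline
\end{tabular}
\caption{Complexity of both CB and CBP for regular, polynomially bounded rules. T and C point to a theorem or corollary. W[1]-hardness is for the budget as parameter, and becomes NP-hardness if the width grows polynomially. For $w=0$ no bribe changes any score.}
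\label{tab}
\end{table}

\step{Results.}
Table~\ref{tab} lists our results for regular rules with polynomially bounded scores. Its top and bottom parts form a complete classification, of which the $32$ entries in \cite{BAK} are the Plurality and Borda cases. With the threshold in the input, $1$-bribery and $\$$-bribery are polynomial for width $1$ and NP-hard for every larger width. Swap-bribery and coalition-shift-bribery are then NP-hard for every nontrivial rule, even with unit prices. Without a threshold only swap-bribery can be hard, and, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, it is polynomial exactly when the width is finite.

The middle part shows that every problem that is polynomial in the top part stays polynomial under any fixed threshold. In particular, so do all twelve hard threshold problems of \cite{BAK}, with a separate observation for Borda under swap-bribery. The running time is $L^{O(1/t)}$. Under the Exponential Time Hypothesis (ETH) the exponent cannot be $o(1/t)$, even for Plurality with swap- or coalition-shift-bribery (Theorem~\ref{thm:eth}). One cell is left unclassified: swap-bribery with a fixed positive threshold, for general rules of infinite width.

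\paragraph{Proofs.}
The algorithms are proved in the main text, and the reductions in the appendix.

\section{Related Work}
\step{Complexity of the Bribery Problem.}
Unit-price and priced bribery are due to Faliszewski, Hemaspaandra and Hemaspaandra \cite{FHH}, and swap and shift bribery to Elkind, Faliszewski and Slinko \cite{EFS}. Dorn and Schlotter \cite{DS} proved that single-winner swap bribery for $k$-Approval is W[1]-hard in $k$, already with one voter. Theorem~\ref{thm:zerohard} is a counterpart for seat shares and all regular rules of infinite width. They also use ``guard'' candidates whose scores have no slack, a device that we use for Theorem~\ref{thm:shift}.

\step{Parliamentary Elections.}
Put and Faliszewski \cite{PF} studied the promotion of one party under Plurality and Borda with a threshold. The coalition problems come from \cite{BAK}, which is the work closest to ours. Theorems~\ref{thm:zero} and~\ref{thm:one} adapt its dynamic programs. Barr, Hartman, Aumann and Kraus \cite{BHAK} present the Plurality classification together with results on control; their threshold also tends to zero in the bribery reductions. Bredereck et al.\ \cite{Tamper} study campaigns for or against one party under integer apportionment methods, with thresholds and districts.

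\step{Dichotomies for Scoring Rules.}
For single-winner elections, pure scoring rules have been studied as a class for possible winners \cite{BD}, control \cite{HHS} and bribery \cite{HS}. There a designated candidate is compared with each rival. Here the briber chooses which parties to move across the threshold, and our threshold reductions exploit this choice. Setting scores by cyclic blocks of votes with one swapped pair is a standard tool in that literature (see, e.g., \cite{BRR}).

\section{Model}\label{sec:model}
We follow \cite{BAK}. An election consists of parties $C=\{c_1,\dots,c_m\}$, voters $v_1,\dots,v_n$, and their preference orders $\order=(O_1,\dots,O_n)$.

A \textbf{scoring rule} gives, for each $m\geq2$, an integer vector $\alpha^m=(\alpha_1,\dots,\alpha_m)$ with $\alpha_1\ge\dots\ge\alpha_m\ge0$ and $\alpha_1>0$. Throughout, $\alpha^m$ is computable in time polynomial in $m$. The rule is \emph{polynomially bounded} if $\alpha_1\le m^{O(1)}$. An order gives $\alpha_p$ points to the party in position $p$. We write $\gamma(P,c)$ for the points that a list of orders $P$ gives to $c$, and $\gamma(P,S)$ for their sum over a set $S$.

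Let $w(\alpha^m)$ be $m$ minus the largest multiplicity of a value in $\alpha^m$. The rule has \emph{width} $w=\sup_m w(\alpha^m)$, and is \emph{regular} if $w(\alpha^m)$ is nondecreasing in $m$. A rule is \emph{pure} if, up to scaling, each vector arises from the previous one by inserting an entry. An insertion raises the largest multiplicity by at most one, so pure rules are regular.

Put $\sigma=\sum_p\alpha_p$. For a rational threshold $t\in[0,1]$, a party is \emph{active} if its score is at least $T=tn\sigma$. Active parties share the seats in proportion to their scores.

\subsubsection*{Bribery}
Let $A\subseteq C$ be the coalition and $\bar A=C\setminus A$ the opposition. A bribe is a new list of orders $(\hat O_1,\dots,\hat O_n)$. Its cost is the sum of the voters' prices, which are nonnegative integers. An unchanged order is free. We say that $y$ \emph{overtakes} $x$ if $y$ is below $x$ in $O_i$ and above it in $\hat O_i$. Such a pair is an \emph{inversion}.
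\begin{description}
\item[$1$-bribery:] Any change to an order costs $1$.
\item[$\$$-bribery:] Any change to $O_i$ costs $p_i$.
\item[Swap-bribery:] Voter $v_i$ charges $sw_i(x,y)$ for each pair in which $y$ overtakes $x$.
\item[Coalition-shift-bribery:] Only parties of $A$ may overtake other parties. Voter $v_i$ charges $s_i(j)$ for $j$ inversions, where $s_i$ is nondecreasing and $s_i(0)=0$.
\end{description}
\emph{Unit prices} means $sw_i\equiv1$ or $s_i(j)=j$. The last definition is that of \cite{BHAK}. The wording in \cite{BAK} also lets opposition parties overtake one another. All our results hold for both versions.

\subsection{Problem Definition}
After a bribe, let $X$ and $Y$ be the total scores of the active parties in $A$ and in $\bar A$. Let $X_1$ be the score of $c_1$ if it is active, and $0$ otherwise.

\begin{definition}[CB]
Given an election, a coalition $A$, a threshold $t$, prices, a budget $B$ and a rational $\varphi\in[0,1]$, decide whether some permissible bribe of cost at most $B$ yields $X\ge\varphi(X+Y)$.
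\end{definition}
\begin{definition}[CBP]
Given also a preferred party $c_1\in A$ and a rational $\rho\in[0,1]$, decide whether some such bribe in addition yields $X_1\ge\rho X$.
\end{definition}

\paragraph{Notations.}
A bribe that meets all the requirements is \emph{successful}. The input size is $L$. Since CB is the case $\rho=0$ of CBP, we give algorithms for CBP and reductions for CB. The convention for outcomes with no active party is immaterial: the algorithms can test either convention, and such outcomes do not occur in the reductions.

\step{Example.}
Under $2$-Approval, let seven voters approve $\{c_1,c_2\}$ and three approve $\{c_3,c_4\}$. Take $A=\{c_1,c_2\}$ and $t=15\%$, so $T=3$. The coalition holds $70\%$ of the seats. Winning over one of the three voters eliminates both $c_3$ and $c_4$, and gives it all the seats. Thus at width $2$ a voter links two parties, as an edge links two vertices.

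\section{No Threshold}
We begin with a single voter. For $F\subseteq C$, the \emph{$F$-record} of an order $O$ consists of the numbers $\gamma(O,c)$ for $c\in F$, together with $\gamma(O,A)$.

\begin{lemma}\label{lem:voter}
Fix a polynomially bounded rule. Given $v_i$ and $F$, one can list a cheapest permissible order for every attainable $F$-record. This takes time $L^{O(|F|+1)}$ for $1$-bribery, $\$$-bribery and coalition-shift-bribery, and time $L^{O(w(\alpha^m)+1)}$ for swap-bribery.
\end{lemma}
\begin{proof}
For swap-bribery, enumerate the parties in the $w(\alpha^m)$ positions outside a longest run of equal scores. The arrangement of the other parties within the run affects neither the record nor any pair involving a party outside the run. So it is cheapest to keep them in their original relative order.

For the other types, the price is a nondecreasing function of the number of inversions. We claim that each of the classes $A\setminus F$ and $\bar A\setminus F$ may be kept in its original relative order. Suppose that $x'$ overtakes $x$ from the same class, and exchange their positions. The record is unchanged. The number of inversions falls, since this pair is repaired and no party between them forms more inversions with the two than before. It remains to check permissibility for coalition-shift-bribery.
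\begin{itemize}
\item Let $x,x'\in A$. Only $x'$ moves down. An opposition party below $x'$ in $O_i$ is also below $x$ in $O_i$, so it lies below the position that $x'$ moves to.
\item Let $x,x'\in\bar A$, which is possible only in the version of \cite{BAK}. Only $x$ moves up. A coalition party above $x$ in $O_i$ is also above $x'$ in $O_i$, so it lies above the position that $x$ moves to.
\end{itemize}
Repeating such exchanges proves the claim.

Now enumerate the at most $m^{|F|}$ placements of $F$, and fill the positions from the top. A position not reserved for $F$ takes the next party of one of the two classes. The state is the number of filled positions, the number of these that hold parties of $A\setminus F$, and the points given to $A$ so far. It determines the set of placed parties. The next party overtakes exactly the unplaced parties that precede it in $O_i$. Hence the state and the next party determine whether the step is permissible and how many inversions it adds. There are polynomially many states, and shortest paths through them give the required orders.
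\end{proof}

\begin{theorem}\label{thm:zero}
For $t=0$ and every polynomially bounded rule, CB and CBP are solvable in polynomial time for $1$-bribery, $\$$-bribery and coalition-shift-bribery. If $w<\infty$, the same holds for swap-bribery.
\end{theorem}
\begin{proof}
All parties are active, so the targets depend only on the sum of the voters' $\{c_1\}$-records. There are at most $(n\sigma+1)^2$ such sums. Process the voters in turn, keep a cheapest partial bribe for each sum, and extend it by each order listed by Lemma~\ref{lem:voter}.
\end{proof}

For regular rules the condition on the width cannot be relaxed.

\begin{theorem}\label{thm:zerohard}
For $t=0$ and every regular rule with $w=\infty$, CB and CBP with swap-bribery are W[1]-hard parameterized by $B$, even with one voter. They are NP-hard if $w(\alpha^m)\ge m^{\varepsilon}$ for some $\varepsilon>0$ and all large $m$.
\end{theorem}

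\section{Fixed Threshold}
\subsection{The Algorithm}
At most $1/t$ parties are active, so we can guess them and track their scores. The difficulty is to keep all the other parties inactive. There are too many of them to track, and a cheapest bribe for the guessed parties may well lift another party over the threshold. We therefore start tracking a party when it reaches $T/3$. This turns out to be early enough.

A \emph{partial bribe} $P$ is a list of permissible orders for the first $i$ voters. Given $H\subseteq C$, put
\[
F_H(P)=H\cup\{c:\gamma(P,c)\ge T/3\}.
\]
The \emph{signature} of $P$ is the set of pairs $(c,\gamma(P,c))$ with $c\in F_H(P)$.

\begin{algorithm}[ht]
\caption{CBP with threshold $t>0$}\label{alg}
\begin{algorithmic}[1]
\FORALL{$H\subseteq C$ with $|H|\le3/t$}
 \STATE let $\mathcal T_0$ contain only the empty list
 \FOR{$i=1,\dots,n$}
  \STATE $\mathcal T_i=\{(P,Q): P\in\mathcal T_{i-1},\ Q\text{ is listed by Lemma~\ref{lem:voter} for }v_i\text{ and }F_H(P)\}$
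  \STATE keep in $\mathcal T_i$ only one cheapest member of each signature
 \ENDFOR
 \IF{$\mathcal T_n$ contains a successful bribe}
  \RETURN yes
 \ENDIF
\ENDFOR
\RETURN no
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
For every permissible bribe $P^*$, some table $\mathcal T_n$ defined by Algorithm~\ref{alg} contains a bribe that costs no more than $P^*$ and has the same active parties with the same scores.
\end{lemma}
\begin{proof}
Write $P^*=(Q_1^*,\dots,Q_n^*)$, and let $P_i^*$ be its first $i$ orders. Take $H=\{c:\gamma(P^*,c)\ge T/3\}$. There are $T/t$ points in total, so $|H|\le3/t$. We show by induction that $\mathcal T_i$ has a member $P_i$ that costs no more than $P_i^*$ and satisfies
\begin{equation}\label{eq:inv}
\gamma(P_i,c)=\gamma(P_i^*,c)\ \text{ for }c\in H,\qquad
\gamma(P_i,c)<\gamma(P_i^*,c)+\tfrac23T\ \text{ for }c\notin H.
\end{equation}
This is clear for $i=0$. Given $P_{i-1}$, let $F=F_H(P_{i-1})$, and let $Q$ be the listed order with the same $F$-record as $Q_i^*$. Then $P'=(P_{i-1},Q)$ costs no more than $P_i^*$. Parties in $F$ get the same points from $Q$ as from $Q^*_i$, so $P'$ satisfies \eqref{eq:inv} for them.

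Since $Q$ and $Q_i^*$ give the same points to each party of $H$, they distribute the same multiset of points outside $H$. By the choice of $H$, every member of this multiset is below $T/3$. A party outside $F$ thus had less than $T/3$ points and gains less than $T/3$. So $P'$ satisfies \eqref{eq:inv} for all parties.

Let $P_i$ be the member kept for the signature of $P'$. It costs no more than $P'$. A party in the signature has the same score in both lists. Any other party lies outside $H$ and has less than $T/3$ points in $P_i$. So $P_i$ satisfies \eqref{eq:inv}.

For $i=n$, the parties of $H$ have exactly their scores under $P^*$. Every other party has less than $T/3+2T/3=T$ points, and so is inactive under both bribes.
\end{proof}

\begin{theorem}\label{thm:fixed}
For every polynomially bounded rule and $t>0$, Algorithm~\ref{alg} solves CB and CBP. It takes time $L^{O(1/t)}$ for $1$-bribery, $\$$-bribery and coalition-shift-bribery, and time $L^{O(1/t+w(\alpha^m))}$ for swap-bribery.
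\end{theorem}
\begin{proof}
The algorithm accepts only after checking a bribe, and by Lemma~\ref{lem:track} it accepts whenever a successful bribe exists. There are $L^{O(1/t)}$ choices of $H$. A signature has at most $6/t$ pairs, each with an integer score of at most $n\sigma\le L^{O(1)}$. So there are $L^{O(1/t)}$ signatures, and Lemma~\ref{lem:voter} bounds the work for each.
\end{proof}

\begin{corollary}\label{cor:twelve}
For Plurality and Borda with $t>0$, CB and CBP are solvable in time $L^{O(1/t)}$ for all four bribery types.
\end{corollary}
\begin{proof}
Plurality has width $1$. Under Borda no party gets more than a $2/m$ fraction of the points. So either no party can be active, and the instance is trivial, or $w(\alpha^m)<m\le2/t$.
\end{proof}

Lemma~\ref{lem:track} does not refer to the targets. The same bounds therefore hold for any polynomial-time checkable goal that depends only on the active parties and their scores, such as a coalition majority under D'Hondt apportionment.

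\subsection{Dependence on the Threshold}
A reduction from Dominating Set gives a matching lower bound.

\begin{theorem}\label{thm:eth}
For Plurality with swap-bribery or coalition-shift-bribery, CB and CBP are W[2]-hard parameterized by $\lceil1/t\rceil$. Under ETH they cannot be solved in time $f(\lceil 1/t\rceil)L^{o(1/t)}$ for any computable $f$.
\end{theorem}

\section{Threshold in the Input}
In this section the scores need not be polynomially bounded.

\subsection{1-Bribery and \$-Bribery}
\begin{theorem}\label{thm:one}
For every rule with $w\le1$, CB and CBP are solvable in polynomial time for $1$-bribery and $\$$-bribery.
\end{theorem}
\begin{proof}
All positions but one have a common value $y$. The remaining position has value $y+\delta$, where $\delta$ may be negative. Say that a voter \emph{marks} the party in that position. A party with $x$ marks has score $ny+x\delta$.

Suppose $c_j$ initially has $n_j$ marks. To reach counts $x_1,\dots,x_m$ with sum $n$, it is necessary and sufficient to bribe $\max(0,n_j-x_j)$ of the voters marking each $c_j$. We take the cheapest ones, so the cost is a sum of separate terms for the parties. Choose $x_1,\dots,x_m$ in turn by dynamic programming. The state holds $x_1$, the number of marks used, and, for each of $A$ and $\bar A$, the number of active parties and their total number of marks. There are polynomially many states, and a final state determines $X_1$, $X$ and $Y$.
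\end{proof}

\begin{theorem}\label{thm:two}
For every regular rule with $w\ge2$, CB and CBP with $t$ in the input are NP-hard for $1$-bribery and $\$$-bribery.
\end{theorem}

The reduction is from Independent Set in cubic graphs. Two end positions of a ballot encode a pair of vertices. The other vertex parties are placed in a window of nearly equal scores, which every long vector contains. The main care is needed for the voters who set up the scores, since they are as cheap to bribe as any others.

\subsection{Swap-Bribery and Coalition-Shift-Bribery}
Here a single gap between consecutive scores suffices.

\begin{theorem}\label{thm:shift}
For every regular rule with $w\ge1$, CB and CBP with $t$ in the input are NP-hard for swap-bribery and coalition-shift-bribery, even with unit prices.
\end{theorem}

Theorems~\ref{thm:one}--\ref{thm:shift} combine as follows.

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$, and fix a regular rule and one of the four bribery types. With $t$ in the input, CB and CBP are polynomial if and only if either $w=0$, or $w=1$ and the type is $1$-bribery or $\$$-bribery.
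\end{corollary}

\section{Conclusions and Future Work}
For regular, polynomially bounded rules, the width determines the complexity of coalition bribery both without a threshold and with a threshold in the input. The problems that are easy without a threshold remain polynomial for each fixed one.

Swap-bribery with a fixed positive threshold remains to be classified for rules of infinite width. Our exponent is large for realistic thresholds, and Theorem~\ref{thm:eth} does not cover $1$-bribery or $\$$-bribery. It would be useful to know for which rules these two types are fixed-parameter tractable in $1/t$.

\appendix

\section{Proof of Theorem \ref{thm:zerohard}}
\begin{reminder}{\ref{thm:zerohard}}
For $t=0$ and a regular rule with $w=\infty$, CB with swap-bribery is W[1]-hard in $B$, even with one voter. It is NP-hard if $w(\alpha^m)\geq m^\varepsilon$ for all large $m$.
\end{reminder}
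\begin{proof}
We reduce from Clique, which is NP-hard, and W[1]-hard in the clique size \cite{GJ,Cygan}. Let $G=(U,E)$ and $2\le k\le|U|$ be given, and put $r=k+\binom k2$. Choose the least $m\ge2(|U|+|E|)$ with $w(\alpha^m)\ge2r$. By regularity, $m$ is the maximum of $2(|U|+|E|)$ and a computable function of $k$. Under the growth assumption, $m$ is polynomial in the size of $G$.

Consider the maximal run of equal scores that contains position $\lceil m/2\rceil$. At least $2r$ positions lie outside it, so at least $r$ lie on one side. First suppose that it begins at position $p+1$ with $p\ge r$. Then $p\le m/2$ and $\alpha_p>\alpha_{p+1}$.

\step{The election.}
The only voter ranks a party $x$ in position $p-r+1$. It is followed by one party for each vertex, and then one for each edge. Fillers take the other positions.

\step{CB.}
Overtaking $x$ costs $1$ for a vertex and $k+1$ for a filler. An edge pays $k+1$ to overtake either of its endpoints. All other prices are $0$. Set $B=k$, $A=C\setminus\{x\}$ and $\varphi=1-\alpha_{p+1}/\sigma$. The target is met exactly when $x$ ends below position $p$.

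\step{Correctness.}
Given a $k$-clique, move its vertices and edges directly above $x$, keeping their relative order. This costs $k$ and puts $x$ in position $p+1$. Conversely, in a successful bribe at least $r$ parties overtake $x$. None is a filler and at most $k$ are vertices, so at least $\binom k2$ are edges. Each of these edges stays below its endpoints, which therefore overtake $x$ too. So at most $k$ vertices span at least $\binom k2$ edges, and they form a $k$-clique.

Otherwise the run ends at a position $p$ with $m/2\le p\le m-r$. Use the mirror image: $x$ is in position $p+r$, with the vertices directly above it and the edges above them. Inverting a pair costs the same as before. Set $A=\{x\}$ and $\varphi=\alpha_p/\sigma$. Now $x$ must rise by $r$ positions, and the same argument applies.
\end{proof}

\section{Proof of Theorem \ref{thm:eth}}
\begin{reminder}{\ref{thm:eth}}
For Plurality with swap-bribery or coalition-shift-bribery, CB is W[2]-hard in $\lceil1/t\rceil$, and under ETH it has no $f(\lceil1/t\rceil)L^{o(1/t)}$ algorithm.
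\end{reminder}
\begin{proof}
Deciding whether an $N$-vertex graph has a dominating set of size at most $k\le N$ is W[2]-hard in $k$, and under ETH it cannot be done in time $f(k)N^{o(k)}$ \cite[Chapters 13--14]{Cygan}.

\step{The election.}
The vertices form the coalition, and $z$ is the only other party. Put $T=N+1$. Each voter has a set of \emph{acceptable} parties, which she ranks first. For each vertex, one voter accepts its closed neighborhood. Another $kT$ voters accept all vertices, and $T$ voters accept only $z$. Thus $t=T/n$ satisfies $\lceil1/t\rceil=k+2$.

\step{CB.}
Let $B=0$ and $\varphi=(kT+N)/n$. For swap-bribery, inversions among acceptable parties are free and all others cost $1$. For coalition-shift-bribery, a voter with $r$ acceptable parties charges $0$ for fewer than $r$ inversions and $1$ otherwise. In both cases exactly the acceptable parties can be brought to the top for free.

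\step{Correctness.}
The party $z$ always has $T$ votes. So a free bribe succeeds exactly when all the other $kT+N$ votes go to active vertices. At most $k$ vertices can be active, since $N<T$. In a successful bribe they meet every closed neighborhood, and so dominate the graph. Conversely, take a dominating set of size at most $k$. Let each neighborhood voter vote for one of its members. Split the $kT$ unrestricted voters among its members, giving each at least $T$.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}
This section and the next reduce from the following NP-complete problem \cite{GJ}.

\begin{definition}[Cubic Independent Set]
Given a $3$-regular graph with vertex set $U$, $|U|=N$, and an integer $k$, decide whether it has $k$ pairwise nonadjacent vertices.
\end{definition}
We may assume $N\ge6$ and $2\le k\le N/2$.

We first show how a seat target can count the parties that cross the threshold. Fix a vector $\alpha^m$ with $R=\alpha_1-\alpha_m>0$, a set $K$ of $q\ge6$ \emph{critical} parties, and a \emph{window} $I$ of $q$ consecutive positions within $\{4,\dots,m-2\}$. An order is \emph{quiet} if at most one critical party lies outside $I$.

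\begin{lemma}\label{lem:pad}
Let $\order_0$ be a list of $n_0$ orders, $B\ge1$ an integer, and $\tau$ a rational with $0<|\gamma(\order_0,c)-\tau|\le BR$ for all $c\in K$. Let $K^+$ and $K^-$ be the critical parties with score below and above $\tau$, respectively, and let $0\le k^\pm\le|K^\pm|$ be integers. In time polynomial in $B$ and the size of these data, one can extend $\order_0$ by quiet orders to a list $\order$, and choose $t$, $A$ and $\varphi$, such that:
\begin{enumerate}
\item $\gamma(\order,c)-T=\gamma(\order_0,c)-\tau$ for all $c\in K$.
\item Suppose that a bribe of at most $B$ voters activates exactly $j^+$ parties of $K^+$ and deactivates exactly $j^-$ parties of $K^-$. It meets the CB target if $j^+\ge k^+$ and $j^-\ge k^-$. It misses the target if $j^+\le k^+$ and $j^-\le k^-$, with at least one inequality strict.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose two noncritical \emph{anchors} $z,z'$, and let $D$ be the set of the other noncritical parties. Let $I'$ be $I$ with one position removed.

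\step{The added orders.}
In a \emph{high} order, $K$ occupies $I'\cup\{1\}$ and the anchors occupy $\{2,3\}$. In a \emph{low} order, $K$ occupies $I'\cup\{m\}$ and the anchors occupy $\{1,2\}$. Both kinds are quiet. Let $M$ be the least multiple of $2q|D|$ with $M\geq128q^2m(n_0+2B)$. For a value $x\in\{1,2\}$ fixed below, add $xM$ high orders and $(3-x)M$ low orders. Within each kind, rotate each of the groups $K$, $\{z,z'\}$ and $D$ evenly over its positions. The members of these groups then receive $M\kappa$, $M\zeta$ and $M\delta$ added points, respectively, where
\[
\frac{\alpha_1}{q}\le\kappa\le3\alpha_3+\frac{2(\alpha_1-\alpha_3)-(\alpha_3-\alpha_m)}{q},
\qquad
\zeta\ge3\alpha_3+\frac{\alpha_1-\alpha_3}{2}.
\]
Since $q\ge6$, it follows that $\zeta-\kappa\ge R/q$. Changing $x$ from $1$ to $2$ raises $\kappa$ by $R/q$ and changes $\delta$ by $(\alpha_m-\alpha_3)/|D|\le0$. So we can fix $x$ such that $|\kappa-\delta|\ge R/(2q)$.

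\step{The threshold.}
Choose $t$ so that $T=M\kappa+\tau$. This gives the first claim. Define the \emph{nominal score} $\nu(c)$ as $\tau$ plus the added points of $c$. For critical parties it equals $T$. Any two scores in $\order_0$ differ by at most $n_0R$, and a bribe of at most $B$ voters changes a score by at most $BR$. After such a bribe, every score is therefore within $\lambda=(n_0+2B)R$ of its nominal score.

Noncritical parties have $|\nu(c)-T|\ge MR/(2q)>\lambda$. So they are active exactly when $\nu(c)>T$, whatever the bribe. In particular, both anchors are always active. Also $|\tau|\le(n_0+B)\alpha_1\le M\alpha_1/(2q)$. With $\varepsilon=1/(64qm)$, this gives
\[
T\ge\frac{M\alpha_1}{2q},\qquad \nu(c)\le4M\alpha_1\le8qT,\qquad \lambda\le\varepsilon T.
\]
As $T>0$ and some party is active, $0<t\le1$.

\step{The target.}
Let $A=K^+\cup\{z\}$. Let $r(j^+,j^-)$ be the total nominal score of the active coalition parties divided by that of the active opposition parties. Both totals lie in $[T,8qmT]$. Raising $j^+$ by one adds $T$ to the numerator, and raising $j^-$ by one subtracts $T$ from the denominator. Either step multiplies $r$ by at least $1+1/(8qm)=1+8\varepsilon$.

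Every active party has nominal score at least $T$. So the true ratio $X/Y$ is within a factor $\theta=(1+\varepsilon)/(1-\varepsilon)$ of $r(j^+,j^-)$. Since $\theta^2<1+8\varepsilon$, the choice $\varphi/(1-\varphi)=r(k^+,k^-)/\theta$ gives the second claim.
\end{proof}

\begin{reminder}{\ref{thm:two}}
For a regular rule with $w\ge2$, CB with $t$ in the input is NP-hard for $1$-bribery, and hence for $\$$-bribery.
\end{reminder}
\begin{proof}
Take an instance of Cubic Independent Set. By regularity, $w(\alpha^m)\ge2$ for all $m$ beyond some constant. Choose the least such $m$ with $m\ge16N^4+5$, and put $\Delta=\alpha_2-\alpha_{m-1}$.

\medskip
\step{Case 1: $\Delta>0$.}
Positions $4,\dots,m-2$ contain $16N^3$ disjoint windows of length $N$. In one of them, $I$, the scores differ by at most $\eta=\Delta/(16N^3)$. Let $y$ be one of the scores in $I$.

If $\alpha_2-y\ge\Delta/2$, number the \emph{places} of an order from the top and put $\beta_j=\alpha_j-y$. Otherwise, number them from the bottom and put $\beta_j=y-\alpha_{m+1-j}$. Either way,
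\[
\beta_1\ge\dots\ge\beta_m,\qquad \beta_2\ge\Delta/2,\qquad |\beta_j|\le\eta\ \text{ for places in the window.}
\]
The \emph{height} of a party in a list of orders is the sum of $\beta_j$ over its places. For a list of $n'$ orders, this is the score minus $n'y$ under the first numbering, and the negative of that under the second.

\step{The election.}
The critical parties are the vertices. For each ordered pair $(u,v)$ of distinct nonadjacent vertices, $\order_0$ has a \emph{pair order} with $u$ in place $1$, $v$ in place $2$, and the other vertices in the window. So $n_0=N(N-4)$, and each vertex has height within $n_0\eta$ of $h_0=(N-4)(\beta_1+\beta_2)$.

\step{CB.}
Let $\bar\beta$ be the mean of the last $k$ entries of $\beta$. The window has at least $k$ places, so $\bar\beta\le\eta$. Put
\[
B=k(k-1),\qquad \ell=(k-1)(\beta_1+\beta_2-k\bar\beta),\qquad \xi=\frac{\Delta}{8N}.
\]
Then $(n_0+B)\eta<\xi$ and $\ell\ge\Delta-B\eta$. Also $\ell\le BR$, since each of $\beta_1-\bar\beta$, $\beta_2-\bar\beta$ and $-\bar\beta$ is at most $R$.

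Let $\tau$ be the score in $\order_0$ that corresponds to height $h_0-\ell+\xi$. The height of each vertex exceeds this value by a \emph{margin} in
\[
[\,\ell-\xi-n_0\eta,\ \ell-\xi+n_0\eta\,]\subseteq(0,BR].
\]
Apply Lemma~\ref{lem:pad}, with $(k^+,k^-)=(0,k)$ under the first numbering and $(k,0)$ under the second. A bribe of at most $B$ voters then succeeds exactly when at least $k$ vertices change status. A vertex changes status if its height falls by more than its margin, and only if it falls by at least its margin.

\step{Correctness.}
Let $S$ be an independent set of size $k$. Bribe the $B$ pair orders with both vertices in $S$. In the new orders, rotate $S$ evenly over the last $k$ places. In these orders, each member of $S$ had height at least $(k-1)(\beta_1+\beta_2)-B\eta$ and now has height $B\bar\beta$. It loses at least $\ell-B\eta>\ell-\xi+n_0\eta$, so the bribe succeeds.

Conversely, suppose that a bribe of at most $B$ voters changes the status of a set $S$ of $k$ vertices that is not independent. The total height of $S$ in any order is at least $k\bar\beta$. In a pair order with both vertices in $S$, it is at most $\beta_1+\beta_2+k\eta$, and there are fewer than $B$ such orders. In every other original order, including the quiet ones, at most one member of $S$ is outside the window, so the height is at most $\beta_1+k\eta$. As $\beta_1+k\eta-k\bar\beta\ge0$, the total loss of $S$ is at most
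\[
B(\beta_1+k\eta-k\bar\beta)+(B-1)\beta_2=k\ell+kB\eta-\beta_2.
\]
It must be at least $k(\ell-\xi-n_0\eta)$. Hence
\[
\beta_2\le k\bigl(\xi+(n_0+B)\eta\bigr)<2k\xi\le\Delta/8,
\]
which contradicts $\beta_2\ge\Delta/2$.

\medskip
\step{Case 2: $\Delta=0$.}
Since the width is at least $2$, we have $\alpha^m=(y+a,y,\dots,y,y-b)$ with $a,b>0$, and $R=a+b$.

\step{The election.}
Each vertex $u$ gives two critical parties $u^-$ and $u^+$. Take any window of length $2N$. For each ordered pair $(u,v)$ of distinct nonadjacent vertices, $\order_0$ has $k$ orders with $u^-$ first and $v^+$ last. For each $u$, it has $2k$ orders with $u^-$ first and $u^+$ last. Call all these \emph{pair orders}. In them each $u^-$ is first, and each $u^+$ is last, exactly $f=k(N-2)$ times.

Put $e=k(k+1)$, so $e\le f$. Complete $\order_0$ with orders in which exactly one of the two end positions holds a critical party, so that in total:
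\begin{itemize}
\item each $u^-$ is first $f+e-1$ times and last $f-e$ times;
\item each $u^+$ is first $f-e$ times and last $f+e$ times.
\end{itemize}

\step{CB.}
Let $B=ke$ and $\tau=n_0y+f(a-b)$. Each $u^-$ has score $\tau+eR-a$, and each $u^+$ has score $\tau-eR$. Apply Lemma~\ref{lem:pad} with $k^+=k^-=k$.

One bribed voter changes the total score of any set of parties by at most $R$. So at most $k$ parties $u^+$ can be activated. Since $(k+1)(eR-a)>BR$, at most $k$ parties $u^-$ can be deactivated. A bribe of at most $B$ voters therefore succeeds exactly when both numbers equal $k$.

\step{Correctness.}
Let $S$ be an independent set of size $k$. There are $B$ pair orders with both ends belonging to vertices of $S$. Exchange the first and last party in each. For $u\in S$, the party $u^-$ loses $eR$ and $u^+$ gains $eR$. So the bribe succeeds.

Conversely, let a successful bribe activate $S^+$ and deactivate $S^-$, both of size $k$. The set $S^+$ gains at least $keR=BR$. So exactly $B$ voters are bribed, and each ranked a member of $S^+$ last. The set $S^-$ loses more than $BR-ka$. A voter who did not rank a member of $S^-$ first contributes at most $R-a$ to this loss, so fewer than $k$ such voters are bribed.

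Thus more than $B-k$ original orders begin in $S^-$ and end in $S^+$. All orders of this form are pair orders, so their number is a multiple of $k$, and hence is at least $B=k(k^2+k)$. If $j$ vertices are represented in both $S^-$ and $S^+$, their number is at most $k(k^2+j)$. So $j=k$ and equality holds. The two sets then represent the same $k$ vertices, and no two of these are adjacent.
\end{proof}

\section{Proof of Theorem \ref{thm:shift}}
\begin{reminder}{\ref{thm:shift}}
For a regular rule with $w\ge1$, CB with $t$ in the input is NP-hard for swap-bribery and coalition-shift-bribery with unit prices.
\end{reminder}
\begin{proof}
Take an instance of Cubic Independent Set, and the least $m\ge2N+3$ for which $\alpha^m$ is not constant. By regularity, $m=O(N)$. Let $g>0$ be the largest gap $\alpha_p-\alpha_{p+1}$. Call $p$ \emph{steep} if it attains this gap, and let $\mu$ be the number of steep positions. Put $B=3k\mu$.

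\step{The election.}
The parties are the $N$ vertices, two opposition parties $z$ and $z'$, and $m-N-2\ge N+1$ \emph{guards}. The vertices and guards form the coalition.

\step{Voter preference orders.}
A \emph{block} consists of the $m$ rotations of a cyclic arrangement of the parties. It gives every party $\sigma$ points. A vertex is \emph{guarded} if a guard immediately precedes it. In a linear order, we also call a vertex guarded if it is first. We use three kinds of blocks.
\begin{itemize}
\item For each ordered pair $(u,v)$ of adjacent vertices, there is an \emph{edge block}. In its arrangement $u$ immediately precedes $v$, and all vertices except $v$ are guarded.
\item There are $3\mu$ \emph{transfer blocks} for each guard, and $3\mu+B$ for $z$. In the arrangement of a transfer block for $x$, the party $z'$ immediately precedes $x$, and all vertices are guarded by guards other than $x$. In one rotation with $z'$ in a steep position, we exchange $z'$ and $x$. This moves $g$ points from $z'$ to $x$ and keeps all vertices guarded.
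\item There are $4mB$ further blocks in which all vertices are guarded.
\end{itemize}

\step{CB.}
Let $T$ be $3\mu g$ plus $\sigma$ times the number of blocks. Each vertex has score $T-3\mu g$, each guard has $T$, the party $z$ has $T+Bg$, and $z'$ has less than $T-Bg$. Let $h$ be the number of guards plus $k$, and choose $\varphi$ with $\varphi/(1-\varphi)=h-\frac12$.

A bribe of cost at most $B$ can be carried out by at most $B$ swaps of adjacent parties. Each swap moves at most $g$ points from one party to another. So $z$ stays active, $z'$ stays inactive, and all active scores lie in $[T,T+2Bg]$. Since $\sigma\ge g$, we have $2Bg\le T/(2m)$. If $j<m$ coalition parties are active, then $|X/Y-j|\le j/(2m)<\frac12$. The bribe therefore succeeds exactly when at least $h$ coalition parties are active.

\step{Correctness.}
Let $S$ be an independent set of size $k$. In each edge block $(u,v)$ with $v\in S$, swap $u$ and $v$ in the $\mu$ rotations where $u$ is in a steep position. These $B$ swaps are all between coalition parties, so they are permissible. Each member of $S$ gains $3\mu g$ and, by independence, loses nothing. The guards do not move, so the bribe succeeds.

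Conversely, take a successful bribe, written as at most $B$ adjacent swaps, and let $S$ be its set of active vertices. Each member of $S$ gains at least $3\mu g$, so $|S|\le k$. Success then forces $|S|=k$, with all guards active. The set $S$ gains at least $Bg$. Hence there are exactly $B$ swaps, and each lifts a member of $S$ over a nonmember across a gap of $g$. In particular no guard is ever lifted. So no guard is ever lowered, as it would end below $T$.

It follows that no swap lifts a guarded vertex. The first swap in any order must therefore take place in an edge block $(u,v)$ and lift $v\in S$ over $u\notin S$, with $u$ in a steep position. After it, every member of $S$ is guarded in that order, so there is no second swap. Thus $B\le\mu d$, where $d$ is the number of edges between $S$ and $U\setminus S$. This gives $d\ge3k$. Since the graph is cubic, $S$ is independent.
\end{proof}

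\end{document}
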